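# What High-Dimensional Noisy Data Reveal about a Manifold: Exact Thresholds for Learning Its Integral Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be learned about a nonlinear structure from $n$ samples corrupted by Gaussian noise in dimension $p\asymp n$, when the noise energy is of order $p$ times the signal energy. For every compactly supported signal distribution, a finite-dimensional variational problem defines a *resolved subspace*. Outside finitely many noise levels, the data determine the projection of the distribution onto this subspace, up to isometry, and nothing more. In one direction, the law of the data is mutually contiguous with its law under the projected distribution. In the other, a single estimator with no knowledge of the manifold recovers the Gaussian-kernel integral operator of the projection at the nearly noiseless rate $n^{-1/2+o(1)}$. This gives the exact noise threshold for learning the integral operator of any compact manifold. For a generic manifold, the whole operator is learned in polynomial time once the first principal component crosses the PCA threshold, however weak the others are. Its spectrum remains consistently estimable when the number of signal directions diverges at any rate.

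## 1. Introduction

Kernel-spectral methods describe a point cloud through the eigenvalues and eigenfunctions of an integral operator. In many applications each point is observed with noise in a large number of coordinates. It is then natural to ask how much noise any method can tolerate, and what remains of the geometry beyond that level.

We study the signal-plus-noise model
$$y_i=Ux_i+\sigma z_i\in\mathbb R^p,\qquad 1\le i\le n,\qquad p/n\to c\in(0,\infty).\tag{1}$$
The $x_i$ are i.i.d. from an unknown law $P$ on $\mathbb R^r$, for instance a sampling distribution on a manifold. The matrix $U\in\mathbb R^{p\times r}$ is unknown and has orthonormal columns, and the $z_i$ are independent standard Gaussian vectors. For a positive semidefinite distance kernel $k$, the target is the operator
$$\mathcal K_Pg(x)=\int k(x,x')g(x')\,P(dx')\tag{2}$$
and its eigenvalues $\gamma_1(P)\ge\gamma_2(P)\ge\cdots$.

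Let $\theta_1\ge\dots\ge\theta_r$ be the principal variances of $P$. Ding and Ma [5] proved that the kernel matrix of the noisy samples recovers the spectrum of (2) when $\sum_i\theta_i\gg p\sigma^2$. They expect this condition to be necessary for that matrix, and they ask for a procedure that separates nonlinear signal from noise when the two sides are comparable. We show that the limit for arbitrary procedures lies a factor $p$ lower, at $\theta_i\asymp\sigma^2$, and we identify it exactly. At this scale no individual $x_i$ can be estimated consistently, and neither can the span of $U$.

### 1.1. Some Related Works

Kernel matrices and graph Laplacians under high-dimensional noise are analyzed in [5, 6, 10, 13]. Hu, Ding and Kang [11] reach lower signal-to-noise ratios for signals that are sparse in a known basis. The recovery guarantees in these works concern regimes with $\sum_i\theta_i/\sigma^2\to\infty$.

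At constant signal strength, the $i$-th sample principal component is informative exactly when $\theta_i>\sigma^2\sqrt c$ [1, 3]. The closest estimation result is that of Zhong, Su and Fan [25]. They estimate the joint law of those principal components that lie above this threshold. For a *known* prior, the mutual information of low-rank models is given by a replica-symmetric formula [4, 14, 16, 20], which we use as an input.

A factor that PCA misses may be recovered through its nonlinear dependence on a stronger factor. This mechanism is due to Bardone and Goldt [2] and Mendes et al. [15]. The latter study a two-factor model by the replica method, message passing and gradient flow. They leave open the case of dependent factors for which all the relevant mixed moments vanish. Theorem 1 below treats the counterpart of that case in model (1).

Lower bounds for spiked models usually establish contiguity to *pure noise* [8, 9, 18, 19]; see [17] for sparse graphs. We must compare two models that both contain a recoverable signal, on which the unrecoverable coordinates may depend.

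### 1.2. Overview of Main Results and Contributions

- **What the data determine.** We define a subspace $V\subseteq\mathbb R^r$ by an explicit variational problem. The data cannot reliably distinguish $P$ from its projection $P_V$ (Theorem 1). One algorithm recovers $P_V$ up to isometry, and its Gaussian-kernel operator at rate $n^{-1/2+o(1)}$ (Theorem 2).
- **An exact threshold.** Every $P$ has a noise level $\sigma_*(P)$ below which the spectrum of (2) can be learned and above which it cannot (Corollary 1).
- **One principal component suffices.** For an open and dense set of embedded manifolds, $\theta_1>\sigma^2\sqrt c$ allows the whole operator to be learned in polynomial time (Theorem 3). The constant cannot be improved in general (Section 4.1). Consistency persists when $r$ diverges (Theorem 4).

### 1.3. Organization and Notation

Section 2 describes the algorithm, Section 3 states the results, and Section 4 gives two examples. The proofs are in Appendices A and B.

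We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Frobenius norms and inner products, and $\|\cdot\|$ for the operator norm. For a subspace $L$, let $\Pi_L$ be the orthogonal projection and $P_L$ the law of $\Pi_Lx$, where $x\sim P$. Two laws are *congruent* if a linear isometry between the spans of their supports carries one to the other.

The letter $K$ denotes constants independent of $n$, and $\epsilon_n$ denotes sequences bounded by $n^{-1/2+o(1)}$. Both may change between occurrences. We abbreviate "with probability tending to one" by w.h.p. An event has *overwhelming probability* if it fails with probability at most $Ke^{-n/K}$.

We regard (2) as an operator on the reproducing kernel Hilbert space (RKHS) of $k$. This leaves its nonzero eigenvalues unchanged [21]. Since $\mathcal K_Q=\int k(\cdot,x)\otimes k(\cdot,x)\,Q(dx)$,
$$\|\mathcal K_Q-\mathcal K_{Q'}\|_{\rm HS}^2=\iint k(x,x')^2\,(Q-Q')(dx)\,(Q-Q')(dx').\tag{3}$$

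## 2. Learning the Integral Operator from High-Dimensional Noisy Data

### 2.1. Data-Adaptive Algorithm

Put $\ell=\lfloor\log\log n\rfloor$, $m=\lfloor n/\ell\rfloor$ and $J=\lceil\log n/\log\log n\rceil$. Let $\mathrm{He}_j$ be the monic Hermite polynomials. Fix a list $Q_1,Q_2,\dots$ of all finitely supported laws on Euclidean spaces with rational atoms and weights, ordered so that $Q_j$ lives in $\mathbb R^{r_j}$ with $r_j\le j$. For a multi-index $\alpha$, let $m_\alpha(Q)$ be the corresponding moment of $Q$, and let $w_\alpha=\ell^{|\alpha|}/\sqrt{\alpha!}$.

**Algorithm 1.**

*Input:* the samples, $\sigma$, a kernel $k$ and a mesh size $\zeta$. Divide the samples by $\sigma$. Split the indices into three sets $I_1,I_2,I_3$ of size $m$ and the remainder $I_0$.

1. **Pilot.** Let the columns of $A$ be an orthonormal basis for the span of one of the following families.

   (a) *Spectral pilot:* the top eigenvector $\hat u$ of $\sum_{i\in I_0}y_iy_i^\top$, together with
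   $$b_j=\frac1m\sum_{i\in I_1}y_i\,\mathrm{He}_j(\hat u^\top y_i),\qquad 1\le j\le \ell.$$

   (b) *Likelihood pilot:* the columns of $U_1,\dots,U_\ell$. Here $U_j\in\mathbb R^{p\times r_j}$ is drawn from the posterior of $U$ given $(y_i)_{i\in I_0}$, computed with signal law $Q_j$, unit noise and the Haar prior.

2. **Calibration.** With $q_i=y_iy_i^\top A-A$, compute
$$\hat G_1=\frac1m\sum_{i\in I_2}A^\top q_i,\qquad \hat G_2=\frac1{m(m-1)}\sum_{i\ne j\in I_2}q_i^\top q_j.$$
Let the $\hat d$ columns of $E$ be orthonormal eigenvectors of $\hat G_1$ for its eigenvalues that are at least $\ell^{-3}$. Set
$$\hat A=AE\,(E^\top\hat G_1E)^{-1}(E^\top\hat G_2E)_+^{1/2},$$
where $(\cdot)_+$ is the positive part.

3. **Deconvolution.** With an independent $g\sim N(0,I_p)$, compute the Hermite averages
$$\hat m_\alpha=\frac1m\sum_{i\in I_3}\mathbb E_g\big(\hat A^\top(y_i+\mathrm ig)\big)^\alpha,\qquad|\alpha|\le J.$$
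Let $\hat P$ minimize $\sum_{|\alpha|\le J}w_\alpha|\hat m_\alpha-m_\alpha(Q)|$ over probability measures $Q$ on $\zeta\mathbb Z^{\hat d}\cap[-\ell^5,\ell^5]^{\hat d}$. This is a linear program. If $\hat d=0$, set $\hat P=\delta_0$.

*Output:* $\hat P$, rescaled by $\sigma$, and the finite-rank operator $\mathcal K_{\hat P}$.

Step 1 only finds directions that are weakly correlated with the signal. Projecting on them gives a noisy image of $P$ under an unknown linear distortion. Step 2 removes the distortion, and Step 3 removes the remaining low-dimensional noise.

### 2.2. Comparison with Existing Methods

The method of [5] needs the noisy pairwise distances to approximate the clean ones. Algorithm 1 estimates no individual distance. Projection on principal components [7, 25] discards every direction below the PCA threshold, whereas both pilots can recover such directions. The U-statistic in Step 2 is of the kind used in [12], and Step 3 is a form of the denoised method of moments [24].

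## 3. Theoretical Properties

### 3.1. Manifold Model and the Resolved Subspace

**Assumption 1.** The law $P$ does not depend on $n$. It has compact support, mean zero and a positive definite covariance $\Sigma$, with eigenpairs $(\theta_i,e_i)$. The noise level $\sigma>0$ is fixed and known.

For a matrix $S\succeq0$ and $g\sim N(0,I_r)$, let $\psi(S)$ be the Kullback–Leibler divergence of the law of $S^{1/2}x+g$ from $N(0,I_r)$. Define
$$\Phi_\sigma(S)=\psi(S/\sigma^2)+\frac c2\big\{\operatorname{tr}S+\log\det(I-S)\big\},\qquad 0\preceq S\prec I.\tag{4}$$
The **resolved subspace** $V=V(P,\sigma)$ is the span of the ranges of all maximizers of (4). We write $W=V^\perp$. A level $\sigma$ is **regular** if $V(P,\cdot)$ is constant near $\sigma$.

**Proposition 1.** *Under Assumption 1, the following hold.*

1. *The function (4) has a largest maximizer in the semidefinite order. It is nonincreasing in $\sigma$, and it is the only maximizer for all but countably many $\sigma$. In particular, at most $r$ levels are not regular.*
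2. *We have $\mathbb E[x\mid\Pi_Vx]=\Pi_Vx$. In particular, $V$ is invariant under $\Sigma$.*
3. *If $\theta_i>\sigma^2\sqrt c$, then $e_i\in V$.*
4. *Let $L$ be a subspace such that $\mathbb E[e^{\langle w,x\rangle}\mid\Pi_Lx]\le e^{\eta|w|^2/2}$ for all $w\in L^\perp$. If $\eta\|\Pi_{L^\perp}\Sigma\Pi_{L^\perp}\|\le c\sigma^4$, then $V\subseteq L$.*

Part 2 says that $V$ is self-consistent in the sense of [23]. A direction cannot remain unresolved if the manifold bends into it, on average, as the resolved coordinates vary. By parts 3 and 4, the threshold
$$\sigma_*(P)=\sup\{\sigma:V(P,\sigma)=\mathbb R^r\}$$
is positive and finite.

### 3.2. Indistinguishability beyond the Resolved Subspace

Let $\mathbb P_P$ be the law of $(y_1,\dots,y_n)$ when $U$ is Haar distributed. A procedure that succeeds uniformly in $U$ also succeeds under $\mathbb P_P$.

**Theorem 1.** *Suppose Assumption 1 holds and $\sigma$ is regular. Then, as $n\to\infty$,*
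$$\mathrm{KL}(\mathbb P_P\,\|\,\mathbb P_{P_V})+\mathrm{KL}(\mathbb P_{P_V}\,\|\,\mathbb P_P)=O(1).$$
*Consequently $\mathbb P_P$ and $\mathbb P_{P_V}$ are mutually contiguous.*

### 3.3. Spectral Convergence to the Population Integral Operator

**Theorem 2.** *Suppose Assumption 1 holds and $\sigma$ is regular. Run Algorithm 1 with the likelihood pilot and $\zeta=1/n$. Then, uniformly in $U$, we have $\hat d=\dim V$ w.h.p. Moreover, after identifying $\mathbb R^{\hat d}$ with $V$ by a random linear isometry, the following hold.*

1. *(General kernels) $\hat P\to P_V$ weakly, in probability. Hence $\|\mathcal K_{\hat P}-\mathcal K_{P_V}\|_{\rm HS}\to0$ in probability for every bounded continuous positive semidefinite distance kernel.*
2. *(Gaussian kernel) For $k(x,x')=\exp(-|x-x'|^2/h)$ with fixed $h>0$, w.h.p.,*
$$\sup_j|\gamma_j(\hat P)-\gamma_j(P_V)|\le\|\mathcal K_{\hat P}-\mathcal K_{P_V}\|_{\rm HS}\le n^{-1/2+o(1)}.$$

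Up to the factor $n^{o(1)}$, this is the rate of the kernel matrix of the *clean* samples [21]. By the Davis–Kahan theorem, eigenfunctions of simple positive eigenvalues converge at the same rate, up to sign. This convergence holds in the RKHS norm and hence uniformly.

**Corollary 1.** *Suppose Assumption 1 holds, and let $k$ be a Gaussian kernel.*

1. *If $\sigma<\sigma_*(P)$, Algorithm 1 estimates all the eigenvalues $\gamma_j(P)$ at rate $n^{-1/2+o(1)}$.*
2. *If $\sigma>\sigma_*(P)$, some invertible linear image $P'$ of $P$ has a different spectrum, while $\mathbb P_P$ and $\mathbb P_{P'}$ are mutually contiguous. No estimator of the spectrum is consistent, uniformly in $U$, under both laws.*
3. *Let $P'$ be any law satisfying Assumption 1, possibly in another dimension, and let $\sigma$ be regular for $P$ and $P'$. If their resolved projections are congruent, then $\mathbb P_P$ and $\mathbb P_{P'}$ are mutually contiguous. Otherwise their total variation distance tends to one.*

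### 3.4. Polynomial Time and Extension to Diverging Dimension

The likelihood pilot is not known to be computable efficiently. For most manifolds it is unnecessary above the PCA threshold.

**Assumption 2.** We have $\theta_1>\theta_2$, and the vectors $v_j=\mathbb E[x\langle x,e_1\rangle^j]$, $j\ge1$, span $\mathbb R^r$.

**Proposition 2.** *Fix a compact connected smooth manifold of positive dimension, with a probability measure of full support. Among its smooth embeddings in $\mathbb R^r$, those whose centered image measure satisfies Assumption 2 form an open and dense set.*

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\theta_1>\sigma^2\sqrt c$. Then $V=\mathbb R^r$. With the spectral pilot and $\zeta=1/n$, Algorithm 1 satisfies the conclusions of Theorem 2 and runs w.h.p. in time $n^{O(r)}$.*

To let $r$ diverge, take a centered law $P$ with bounded support in a separable Hilbert space, with principal basis $(e_i)$. In (1), let $U$ be isometric on the span of $e_1,\dots,e_{r_n}$ and zero on its complement. The sequence $r_n\le p$ may tend to infinity at any rate.

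**Theorem 4.** *In this setting, suppose that $\theta_1>\max(\theta_2,\sigma^2\sqrt c)$ and that the $v_j$ span a dense subspace. With the spectral pilot and $\zeta=n^{-1/\ell}$, Algorithm 1 runs in time $n^{O(1)}$. For every fixed Gaussian kernel, $\sup_j|\gamma_j(\hat P)-\gamma_j(P)|\to0$ in probability, uniformly in $U$.*

Here all but finitely many principal components lie below the PCA threshold.

### 3.5. Proof Strategy and Novelty

A convexity inequality (Lemma A.3) bounds both divergences in Theorem 1 by a single posterior correlation. The task is then to prove $\mathbb E|\Pi_W(U^1)^\top U^2|^2=O(1/n)$ for two posterior samples $U^1,U^2$.

We follow the outline of El Alaoui, Krzakala and Jordan [8, 9]: first an exponential bound on macroscopic deviations, then Talagrand's cavity method [22]. Three further ingredients handle a resolved signal that is dependent on the unresolved one.

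- The exponential bound is obtained by evaluating one model's likelihood on another model's data.
- The cavity interpolation has two stages, so that every error term contains two unresolved overlaps. No rate of convergence is needed for the resolved overlaps.
- Integration by parts on the sphere closes the resulting linear equation. Regularity of $\sigma$ makes it invertible.

A similar comparison of likelihoods shows that an approximate prior already yields correlation with every direction of $V$. This is why the estimator does not need to know $P$.

## 4. Examples

### 4.1. A Nearly Straight Curve

Let $t$ be uniform on $[-1,1]$. Let $x=(t,\varepsilon\varphi(t))$, where $\varphi$ lists the Legendre polynomials of degrees $2,\dots,r$ and $\varepsilon>0$ is small. Then $\theta_1=1/3$ and Assumption 2 holds.

Since $\varphi$ is orthogonal to $1$ and $t$, its mean under the law tilted by $e^{at}$ is $O(\min(a^2,1))$. Hoeffding's lemma under that law gives
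$$\log\mathbb Ee^{at+\varepsilon\langle b,\varphi\rangle}\le\log\frac{\sinh a}a+K\varepsilon|b|\min(a^2,1)+K\varepsilon^2|b|^2.$$
Also $\log(\sinh a/a)\le a^2/6-\min(a^4,1)/K$. So for small $\varepsilon$ the right side is at most $(a^2+|b|^2)/6$, and Proposition 1(4) applies with $L=\{0\}$ and $\eta=1/3$.

Thus for $\sigma^2\sqrt c>1/3$ the data are contiguous to pure noise. For $\sigma^2\sqrt c<1/3$ the law of the entire curve is learned in polynomial time, however small the fixed $\varepsilon$ is.

### 4.2. A Torus

Consider the torus used in the simulations of [5],
$$x=\big((2+0.8\cos u)\cos v,\ (2+0.8\cos u)\sin v,\ 0.8\sin u\big),$$
with independent uniform angles. Here $\theta_1=\theta_2=2.16$ and $\theta_3=0.32$. Given the first two coordinates, the third is symmetric and bounded by $0.8$, so we may take $\eta=0.64$.

For $0.46<\sigma^2\sqrt c<2.16$, Proposition 1 shows that $V$ is the horizontal plane. The projected law on the annulus can be learned, but no test reliably distinguishes the torus from this flat annulus.

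## Appendix A. Preliminary Results

### A.1. Gaussian Channels

Let $\omega$ be a random parameter, and let $\mathcal D$ be $\mu(\omega)$ plus standard Gaussian noise. The density of $\mathcal D$ relative to pure noise is
$$\mathcal Z(\mathcal D)=\mathbb E_\omega \exp\big(\langle\mathcal D,\mu(\omega)\rangle-|\mu(\omega)|^2/2\big).$$
Its logarithm is convex, with gradient equal to the posterior mean of $\mu$.

Let $\omega^1,\omega^2,\dots$ be independent posterior samples, called replicas. Let $\nu$ denote expectation over the data and the replicas. By Bayes' rule, any one replica may be taken to be the true parameter.

Suppose $\Gamma_{ab}=\langle\mu(\omega^a),\mu(\omega^b)\rangle$ depends smoothly on a parameter $s$. For a bounded function $f$ of $k$ replicas,
$$\frac d{ds}\mathbb E\log\mathcal Z=\frac12\nu(\dot\Gamma_{12}),\qquad\frac d{ds}\nu(f)=\sum_{a<b}\kappa_{ab}\,\nu(f\dot\Gamma_{ab}).\tag{A.1}$$
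Here $\kappa_{ab}=1$ for $b\le k$, $\kappa_{a,k+1}=1-k$ for $a\le k$, and $\kappa_{k+1,k+2}=\binom k2$. All other coefficients vanish. These standard formulas follow by Gaussian integration by parts in pure noise $Z$, applied to $\mathbb E[\mathcal Z(Z)\log\mathcal Z(Z)]$ and to
$$\nu(f)=\mathbb E\Big[\mathcal Z(Z)^{1-k}f\prod_{a\le k}e^{\langle Z,\mu(\omega^a)\rangle-|\mu(\omega^a)|^2/2}\Big],$$
where the $\omega^a$ now follow the prior. If $\Gamma$ is affine in $s$, the second derivative of $\mathbb E\log\mathcal Z$ is $\frac18\nu\big((\dot\Gamma_{12}-\dot\Gamma_{13}-\dot\Gamma_{24}+\dot\Gamma_{34})^2\big)$. So $\mathbb E\log\mathcal Z$ is then convex.

We call the observation $S^{1/2}x+g$ the *channel $S$*. If $\bar x$ and $C$ are its posterior mean and covariance, (A.1) gives
$$\nabla\psi(S)=\tfrac12\mathbb E\,\bar x\bar x^\top,\qquad\nabla^2\psi(S)[\Delta,\Delta]=\tfrac12\mathbb E\operatorname{tr}(\Delta C\Delta C).\tag{A.2}$$
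These derivatives extend continuously to singular $S$. If $S\preceq S'$, the channel $S$ can be simulated from the channel $S'$.

### A.2. The Free Energy

In this subsection $\sigma=1$; other levels are obtained by rescaling $P$. All signal laws are compactly supported and may be degenerate. Let $X$ have rows $x_i^\top$, and let $U$ be Haar distributed. For an $r\times r$ matrix $B$, the *model $(P,B)$* consists of
$$Y=XU^\top+Z,\qquad Y'=\sqrt p\,UB+Z',$$
with independent standard Gaussian matrices $Z,Z'$. Denote its density by $\mathcal Z_{P,B}$. The quantity $F_n(P,H)=n^{-1}\mathbb E\log\mathcal Z_{P,B}$ depends on $B$ only through $H=BB^\top$. We omit $B$ and $H$ when they vanish.

**Lemma A.1.** *Let the data follow $(P,B)$, and fix $(P',B')$ and $\varepsilon>0$. With overwhelming probability,*
$$|\log\mathcal Z_{P',B'}-\mathbb E\log\mathcal Z_{P',B'}|\le\varepsilon n,\qquad\log\mathcal Z_{P',B'}\le\log\mathcal Z_{P,B}+\varepsilon n.$$

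*Proof.* By rotation invariance we may fix $U$. The function $\log\mathcal Z_{P',B'}$ is $K\sqrt n$-Lipschitz in the noise, and it changes by at most $K$ when one $x_i$ changes. Gaussian concentration and McDiarmid's inequality give the first claim. The second is Markov's inequality, since $\mathcal Z_{P',B'}/\mathcal Z_{P,B}$ has mean one. ∎

**Lemma A.2.** *For $H\succeq0$, we have $F_n(P,H)\to F(P,H):=\max_S\{\Phi_1(S)+\frac c2\langle H,S\rangle\}$.*

*Proof.* We use the order-two case of [4, Theorem 1.1], which states the following. Let $\mathbf X$ be a random matrix with $N$ rows, a fixed number of columns and $|\mathbf X|\le K\sqrt N$. For a fixed $\mathsf A$, observe $\sqrt{2t/N}\,\mathbf X^{\otimes2}\mathsf A$ and $\mathbf X\sqrt{2h}$ in standard Gaussian noise, and let $f_N(t,h)=N^{-1}\log\mathcal Z$. Suppose that $\mathbb Ef_N(0,\cdot)$ converges pointwise to a $C^1$ function $\Psi$, and that $\mathbb E\sup|f_N-\mathbb Ef_N|^2\to0$ on compact sets. Then
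$$\mathbb Ef_N(t,h)\to\sup_{q\succeq0}\inf_{h'\succeq0}\big\{\langle q,h-h'\rangle+\Psi(h')+t\langle\mathsf A\mathsf A^\top,q^{\otimes2}\rangle\big\}.$$

Take $N=n+p$, $\mathbf X=\operatorname{diag}(X,\sqrt pU)$, $t=N/(2p)$ and $h=\operatorname{diag}(0,H/2)$. In the standard basis of $\mathbb R^{2r}$, take $\mathsf A=\sum_{j\le r}e_j\otimes e_{r+j}$.

At $t=0$ the two blocks decouple. A standard Gaussian $p\times r$ matrix $G$ with polar factor $U$ satisfies $\mathbb E|G-\sqrt pU|^2=O(1)$. By (A.1) along the segment joining them, replacing $\sqrt pU$ by $G$ changes $\mathbb E\log\mathcal Z$ by $O(\sqrt p)$. Hence
$$(1+c)\Psi(h)=\psi(2h_1)+c\,\psi_G(2h_2),\qquad\psi_G(H)=\tfrac12\{\operatorname{tr}H-\log\det(I+H)\},$$
where $h_1,h_2$ are the diagonal blocks of $h$.

The proof of Lemma A.1 gives $\operatorname{Var}f_N(t,h)=O(1/N)$. On compact sets, $f_N$ is Lipschitz in $(\sqrt t,\sqrt h)$. The Lipschitz constant is controlled by the operator norms of the noise matrices divided by $\sqrt N$, so it is bounded in $L^2$. This verifies the uniform concentration, and it allows $t$ to be replaced by its limit.

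After rescaling the variables, $F_n(P,H)$ converges to
$$\sup_{Q,S\succeq0}\ \inf_{H_1,H_2\succeq0}\Big\{\psi(H_1)+\tfrac12\langle Q,S-H_1\rangle+c\,\psi_G(H_2)+\tfrac c2\langle S,H-H_2\rangle\Big\}.$$
The sup-inf over $(Q,H_1)$ equals $\psi(S)$. Indeed, $H_1=S$ gives the upper bound, and $Q=2\nabla\psi(S)$ gives the lower bound by convexity. The infimum of $\psi_G(H_2)-\frac12\langle S,H_2\rangle$ is $\frac12\{\operatorname{tr}S+\log\det(I-S)\}$ if $S\prec I$, and $-\infty$ otherwise. ∎

Applying the lemma inside a subspace $L$ gives
$$F(P_L)=\max\{\Phi_1(S):\operatorname{range}S\subseteq L\}.\tag{A.3}$$

For replicas $(U^a,X^a)$, write $R_{ab}=(U^a)^\top U^b$, and let $x^a$ be the last row of $X^a$, as a column vector.

**Lemma A.3.** *Suppose $\Pi_LB=B$. Let $\mathbb Q_1$ and $\mathbb Q_0$ be the laws of the models $(P,B)$ and $(P_L,B)$, and let $\nu$ refer to the first. Then*
$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\le n\{F_n(P,H)-F_n(P_L,H)\},\tag{A.4}$$
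$$\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)+\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le n\,\nu\langle x^1,\Pi_{L^\perp}R_{12}x^2\rangle.\tag{A.5}$$

*Proof.* Let $\mathcal Z_1,\mathcal Z_0$ be the two densities. Couple the data by $\mathcal D_1=\mathcal D_0+(X\Pi_{L^\perp}U^\top,0)$. The map $U\mapsto U(\Pi_L-\Pi_{L^\perp})$ preserves Haar measure and $\mathcal D_0$, and it changes the sign of the shift. Hence $\mathbb E[\mathcal D_1\mid\mathcal D_0]=\mathcal D_0$. Jensen's inequality gives $\mathbb E\log\mathcal Z_0(\mathcal D_1)\ge\mathbb E\log\mathcal Z_0(\mathcal D_0)$, which proves (A.4).

The same inequality bounds the left side of (A.5) by
$$\mathbb E[\log\mathcal Z_1(\mathcal D_1)-\log\mathcal Z_1(\mathcal D_0)]\le\mathbb E\langle\nabla\log\mathcal Z_1(\mathcal D_1),\mathcal D_1-\mathcal D_0\rangle.$$
The right side is $\nu\langle X^1\Pi_{L^\perp}(U^1)^\top,X^2(U^2)^\top\rangle$. Exchangeability of the rows gives (A.5). ∎

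We also use the following consequence of the data processing inequality. For any event $\Omega$,
$$\mathbb Q_1(\Omega)\log\big(1/\mathbb Q_0(\Omega)\big)\le\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)+\log2.\tag{A.6}$$

## Appendix B. Proof of Main Theoretical Results

### B.1. The Resolved Subspace: Proof of Proposition 1

Put $\lambda=\sigma^{-2}$. Maximizers of (4) exist because $\Phi_\sigma(S)\to-\infty$ as $\|S\|\to1$. Let $S$ be one, and put $D=I-S$. Let $\bar x$ and $C$ refer to the channel $\lambda S$, and put $Q=\mathbb E\bar x\bar x^\top$.

At a maximizer, $2\nabla\Phi_\sigma=\lambda Q-cSD^{-1}$ is negative semidefinite, and its compression to the range of $S$ vanishes. The first fact forces $Q$ to be supported on that range. Hence the whole gradient vanishes, and the first- and second-order conditions read
$$\lambda Q=cSD^{-1},\qquad\lambda^2\,\mathbb E\operatorname{tr}(\Delta C\Delta C)\le c\operatorname{tr}(D^{-1}\Delta D^{-1}\Delta)\quad\text{for all }\Delta\succeq0.\tag{B.1}$$

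*Part 1.* We adapt the argument of [4, Proposition 3.9]. Write $F_n(\lambda,H)$ and $F(\lambda,H)$ for the free energies of the law of $\sqrt\lambda x$. By Section A.1, $F_n$ is convex in $H$, with gradient $\frac p{2n}\mathbb E\bar U^\top\bar U$, where $\bar U$ is the posterior mean. This gradient is nondecreasing in $(\lambda,H)$, because data with smaller parameters can be simulated from data with larger ones.

The convex limit $F(\lambda,\cdot)$ is differentiable at almost every $H\succ0$. At such $H$, the maximizer $S(\lambda,H)$ in Lemma A.2 is unique, and the gradients converge to $\frac c2S(\lambda,H)$. Thus $S(\lambda,H)$ is monotone in both arguments. It therefore has a limit $S_+(\lambda)$ as $H\to0$ through these points. This limit maximizes (4) and is nondecreasing in $\lambda$.

For any maximizer $S$ of (4), optimality gives $\langle H,S(\lambda,H)-S\rangle\ge0$. Let $H\to0$ with $H/|H|\to vv^\top$, for an arbitrary unit vector $v$. This yields $S\preceq S_+(\lambda)$.

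The function $F(\cdot,0)$ is convex, so it is differentiable outside a countable set. At a point of differentiability, the envelope theorem and (B.1) give
$$\lambda\,\partial_\lambda F=\tfrac c2\operatorname{tr}\{S^2(I-S)^{-1}\}$$
for every maximizer $S$. The right side is strictly increasing in $S$, so $S=S_+(\lambda)$. Finally, the subspaces $V$ are nested, and their dimension has at most $r$ jumps.

*Part 2.* Take $S=S_+(\lambda)$. By (B.1), $\bar x\in V$ almost surely. Hence $\mathbb E[\Pi_Wx\,e^{\langle t,x\rangle-\lambda x^\top Sx/2}]=0$ for all $t\in V$. Uniqueness of Laplace transforms gives $\mathbb E[\Pi_Wx\mid\Pi_Vx]=0$.

It follows that $C$ is block diagonal with respect to $V\oplus W$. Its $W$ block is the posterior mean of $\Pi_Wxx^\top\Pi_W$.

*Part 3.* Take $\Delta=ww^\top$ in (B.1), with a unit vector $w\in W$. Then
$$(w^\top\Sigma w)^2=(\mathbb E\,w^\top Cw)^2\le\mathbb E(w^\top Cw)^2\le c\sigma^4.$$
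Since $W$ is invariant under $\Sigma$, the claim follows.

*Part 4.* Write $\Pi=\Pi_{L^\perp}$. Let $\mathcal I$ be the mutual information between $x$ and the output of the channel $\lambda S$, given $\Pi_Lx$. Let $\xi$ be the conditional mean of $\Pi x$ given that output and $\Pi_Lx$.

The Donsker–Varadhan inequality and the hypothesis give $\mathbb E|\xi|^2\le2\eta\mathcal I$. Also $\mathcal I\le\frac\lambda2\mathbb E|S^{1/2}\Pi x|^2$. By (B.1) and Jensen's inequality,
$$c\operatorname{tr}(\Pi S)+c\operatorname{tr}(\Pi S^2)\le\lambda\operatorname{tr}(\Pi Q)\le\lambda\mathbb E|\xi|^2\le\lambda^2\eta\|\Pi\Sigma\Pi\|\operatorname{tr}(\Pi S)\le c\operatorname{tr}(\Pi S).$$
Hence $S\Pi=0$. ∎

### B.2. Indistinguishability: Proof of Theorem 1

Assume $W\ne\{0\}$. Adding noise can only decrease the divergences. We may therefore lower $\sigma$ slightly, keeping it regular and $V$ unchanged, so that (4) has a unique maximizer $S$. Rescale so that $\sigma=1$.

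Let $\bar x$ and $C$ refer to the channel $S$, and put $D=I-S$. On the space $\mathcal W=\{\Delta\in\mathbb R^{r\times r}:\Pi_W\Delta=\Delta\}$, define the linear maps
$$\mathcal C\Delta=\mathbb E[C\Delta C],\qquad\mathcal N\Delta=\mathbb E[C\Delta\bar x\bar x^\top],\qquad\mathcal T\Delta=c^{-1}(\mathcal C\Delta)D.$$

**Lemma B.1.** *The map $\mathrm{Id}-\mathcal T$ is invertible on $\mathcal W$.*

*Proof.* Put $\tilde C=D^{1/2}CD^{1/2}$ and $\mathsf q(\Delta)=c^{-1}\mathbb E\operatorname{tr}(\Delta^\top\tilde C\Delta\tilde C)$, which is nonnegative. By (B.1), $\mathsf q(\Delta)\le|\Delta|^2$ for $\Delta\succeq0$.

By regularity, some $\lambda>1$ has the same resolved subspace. The channel $S$ can be simulated from the channel $\lambda S_+(\lambda)$. So the $W$ block of $C$ is a conditional expectation of the corresponding block for the latter channel. Let $\Delta\succeq0$ be supported on $W$. Jensen's inequality and (B.1) at $\lambda$ give $\mathsf q(\Delta)\le\lambda^{-2}|\Delta|^2$.

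A general $\Delta\in\mathcal W$ has a singular value decomposition $\sum_is_ia_ib_i^\top$ with $a_i\in W$. By Cauchy–Schwarz,
$$\mathsf q(\Delta)=c^{-1}\mathbb E\sum_{i,j}s_is_j(a_i^\top\tilde Ca_j)(b_i^\top\tilde Cb_j)\le\mathsf q\Big(\sum_is_ia_ia_i^\top\Big)^{1/2}\mathsf q\Big(\sum_is_ib_ib_i^\top\Big)^{1/2}\le\frac{|\Delta|^2}\lambda.$$
Thus the self-adjoint map $\tilde{\mathcal T}\Delta=c^{-1}\mathbb E[\tilde C\Delta\tilde C]$ has norm below one on $\mathcal W$. Since $D$ is the identity on $W$, we have $\mathcal T(\Delta D^{1/2})=(\tilde{\mathcal T}\Delta)D^{1/2}$. The two maps are therefore similar. ∎

We now add weak side information about $U\Pi_V$. It breaks any symmetries of $P$.

**Lemma B.2.** *For each $\delta>0$ there is $a>0$ such that, in the model $(P,a\Pi_V)$, we have $|R_{12}-S|\le\delta$ with overwhelming probability.*

*Proof.* Uniqueness of $S$ gives $F(P,H)=F(P)+\frac c2\langle H,S\rangle+o(|H|)$ as $H\to0$. Put $B_0=a\Pi_V$, and let $\pi$ be the posterior in the model $(P,B_0)$. For a candidate $U'$, write $R=U^\top U'$.

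Work in an orthonormal basis adapted to $V\oplus W$. Let $\Xi$ be plus or minus a matrix unit, and let $\Omega=\{U':\langle\Xi,R-S\rangle\ge\delta\}$. We show that $\pi(\Omega)$ is exponentially small in two cases, using the following matrices.

- If $\Xi=\Xi\Pi_V$, take $B_1=B_0+a\delta\Xi$ and $B_2=B_0$.
- If $\Xi=\Pi_W\Xi\Pi_W$, take $B_1=B_0+a\Xi$ and $B_2=B_0+(a\delta/r)\Pi_W$.

Let $\mathcal D_0$ and $\mathcal D_1$ be the data generated with $B_0$ and $B_1$ from the same $U,X,Z,Z'$. Then
$$\frac{\mathcal Z_{P,B_2}(\mathcal D_1)}{\mathcal Z_{P,B_0}(\mathcal D_0)}\ge\int_\Omega\exp\big\{p\,\mathsf g(R)+\sqrt p\,\langle Z',U'(B_2-B_0)\rangle\big\}\,\pi(dU'),\tag{B.2}$$
where $\mathsf g(R)=\langle B_1,RB_2\rangle-\langle B_0,RB_0\rangle-\frac12(|B_2|^2-|B_0|^2)$.

Put $\mathsf g_0=\frac12\langle B_1B_1^\top-B_0B_0^\top,S\rangle$. In the first case, on $\Omega$,
$$\mathsf g\ge a^2\delta\langle\Xi,S\rangle+a^2\delta^2,\qquad\mathsf g_0\le a^2\delta\langle\Xi,S\rangle+a^2\delta^2/2.$$
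In the second case, $\mathsf g\ge a^2\delta^2/(2r)$ on $\Omega$, and $\mathsf g_0=0$. In both cases $\mathsf g-\mathsf g_0\ge a^2\delta^2/(2r)$.

The noise term in (B.2) involves only $Z'\Pi_W$, which is independent of $\pi$ and $\Omega$. Its average under $\pi(\cdot\mid\Omega)$ is conditionally a centered Gaussian with variance $O(n)$. Apply Jensen's inequality to this term, and Lemmas A.1 and A.2 to the left side of (B.2). For every $\varepsilon>0$, with overwhelming probability,
$$n^{-1}\log\pi(\Omega)\le-ca^2\delta^2/(2r)+o(a^2)+\varepsilon.$$
The right side is negative if $a$, and then $\varepsilon$, are small enough.

The remaining block $\Pi_VR_{12}\Pi_W$ is covered by $R_{21}=R_{12}^\top$ and exchangeability. A union bound over the entries, with $\delta/r$ in place of $\delta$, completes the proof. ∎

Fix $\delta$, to be chosen below, and let $\nu$ refer to the model of Lemma B.2. Put
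$$\rho_{ab}=\Pi_WR_{ab},\qquad\chi=\nu|\rho_{12}|^2,\qquad\Lambda_k=\sum_{b=2}^k\rho_{1b}-(k-1)\rho_{1,k+1}.$$
We write $\approx$ for equality up to $K\delta\chi+O(1/n)$, for large $n$. Here $K$ is independent of $\delta$ and of the side information, while the $O(1/n)$ term may depend on them.

The overlaps are bounded. By Lemma B.2 and Cauchy–Schwarz, for any three pairs of distinct replicas,
$$\nu\big(|\rho_{ab}|\,|\rho_{a'b'}|\,|R_{a''b''}-S|\big)\approx0.\tag{B.3}$$

**Lemma B.3.** *Let $f=f(U^1,\dots,U^k)$ take values in $\mathcal W$, with $|f|\le K\sum_{a\ne b}|\rho_{ab}|$. For $2\le j\le k$,*
$$\nu\langle x^1,fx^j\rangle\approx\nu\langle f,\ \mathcal C\rho_{1j}+\mathcal N\Lambda_k\rangle.$$

*Proof.* Put $T_\tau=\Pi_V+\tau\Pi_W$. For $s,\tau\in[0,1]$, define $\nu_{s,\tau}$ by replacing the last observation with the pair
$$\sqrt s\,UT_\tau x_n+z_n,\qquad\sqrt{1-s}\,S^{1/2}x_n+g.$$
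Then $\nu_{1,1}=\nu$. Since $T_\tau ST_\tau=S$, this pair contributes
$$(x^a)^\top\{S+sT_\tau(R_{ab}-S)T_\tau\}x^b$$
to $\Gamma_{ab}$. The derivatives of this expression are bounded. By (A.1) and Gronwall's inequality, $\nu_{s,\tau}\le K\nu$ on nonnegative functions of a fixed number of replicas. So (B.3) holds for every $\nu_{s,\tau}$.

At $(s,\tau)=(1,0)$ the data involve $x_n$ only through $\Pi_Vx_n$. Proposition 1(2) then gives $\nu_{1,0}\langle x^1,fx^j\rangle=0$. Integrating (A.1) in $\tau$,
$$\nu\langle x^1,fx^j\rangle=\sum_{a<b}\kappa_{ab}\int_0^1\nu_{1,\tau}\Big(\langle x^1,fx^j\rangle\,\big\langle x^a,\partial_\tau(T_\tau R_{ab}T_\tau)x^b\big\rangle\Big)d\tau.$$

We have $|\partial_\tau(T_\tau R_{ab}T_\tau)|\le|\rho_{ab}|+|\rho_{ba}|$. A further derivative in $s$ produces a factor bounded by $K|R_{a'b'}-S|$. By (B.3), we may therefore replace $\nu_{1,\tau}$ by $\nu_0:=\nu_{0,\tau}$, which does not depend on $\tau$. This gives
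$$\nu\langle x^1,fx^j\rangle\approx\sum_{a<b}\kappa_{ab}\,\nu_0\Big(\langle x^1,fx^j\rangle\,\big\langle x^a,(R_{ab}-\Pi_VR_{ab}\Pi_V)x^b\big\rangle\Big).$$

Under $\nu_0$, the $x^a$ are replicas for the channel $S$ and are independent of the $U^a$. The terms with $a>1$ vanish, because $\Pi_W\bar x=0$. For $a=1$, the posterior mean of $\Pi_Wx^1(x^1)^\top$ is $C\Pi_W$. The posterior mean of $x^b(x^j)^\top$ is $\bar x\bar x^\top+\mathbf 1_{b=j}C$. Hence the sum equals $\nu_0\langle f,\mathcal C\rho_{1j}+\mathcal N\Lambda_k\rangle$.

Finally, return from $s=0$ to $s=1$ at $\tau=1$, using (B.3) again. ∎

**Lemma B.4.** *If $\delta$ is small enough, then $\chi=O(1/n)$.*

*Proof.* Let $f$ be a fixed linear function of $(\rho_{12},\rho_{13})$ with values in $\mathcal W$. Regard replica 1 as the truth, and fix a unit vector $w\in W$. Condition on $X^1,Z,Z'$ and $U^1(I-ww^\top)$. Then $u=U^1w$ is uniform on a sphere of dimension $p-r$, whose tangent projection is $I-U^1(U^1)^\top$. For a smooth vector field $\mathsf G$, the divergence theorem gives
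$$(p-r)\,\mathbb E\langle u,\mathsf G(u)\rangle=\mathbb E\operatorname{tr}\{(I-U^1(U^1)^\top)\nabla\mathsf G(u)\}.$$

Take $\mathsf G$ to be the posterior average of $U^2f^\top w$ over replicas 2 and 3. Differentiating $f$ contributes $O(1)$ to the trace, since the resulting matrix has bounded rank and norm.

The posterior depends on $u$ through $Y$ only. The gradient in $u$ of the log-weight of replica $b$ is $U^b(X^b)^\top X^1w$. The two normalizing constants contribute a fourth replica, with coefficient $-2$. Sum over an orthonormal basis of $W$, and use exchangeability of the rows. We obtain
$$\nu\langle f,\rho_{12}\rangle=\frac n{p-r}\sum_{b=2}^4\kappa_b\,\nu\langle x^1,fM_bx^b\rangle+O(1/n),$$
where $(\kappa_2,\kappa_3,\kappa_4)=(1,1,-2)$ and $M_b=R_{2b}-R_{21}R_{1b}$.

Apply Lemma B.3 to $fM_b$, with $k=4$ and $j=b$. Since $R_{22}=I$, (B.3) then lets us replace $M_b$ by $S-S^2+\mathbf 1_{b=2}D$. After this replacement, $\Lambda_4$ may be replaced by $\Lambda_3$, because $f$ involves only three replicas. Using $\sum_b\kappa_b=0$, we get
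$$\nu\langle f,(\mathrm{Id}-\mathcal T)\rho_{12}\rangle\approx c^{-1}\nu\big\langle f,\ (\mathcal N\Lambda_3)D+(\mathcal C\Lambda_3)(S-S^2)\big\rangle.\tag{B.4}$$

Let $\mathcal A$ be the inverse of the adjoint of $\mathrm{Id}-\mathcal T$, which exists by Lemma B.1. First take $f=\mathcal A(\rho_{12}-\rho_{13})$. Exchanging replicas 2 and 3 fixes $\Lambda_3$ and changes the sign of $f$. So the right side of (B.4) vanishes. The left side is $\frac12\nu|\rho_{12}-\rho_{13}|^2$. Since $\Lambda_3=(\rho_{12}-\rho_{14})+(\rho_{13}-\rho_{14})$, it follows that $\nu|\Lambda_3|^2\approx0$.

Now take $f=\mathcal A\rho_{12}$. The left side of (B.4) is $\chi$, and the right side is at most $\chi/2+K\nu|\Lambda_3|^2$. Thus $\chi\le K\delta\chi+O(1/n)$. Choose $\delta<1/(2K)$. ∎

*Proof of Theorem 1.* Lemma B.3 with $f=\rho_{12}$, together with Lemma B.4, gives $\nu\langle x^1,\rho_{12}x^2\rangle=O(1/n)$. By (A.5) with $L=V$, both divergences are bounded when $Y'$ is observed. Discarding $Y'$ can only decrease them. Mutual contiguity follows from (A.6). ∎

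### B.3. Convergence to the Population Integral Operator: Proof of Theorem 2

Rescale so that $\sigma=1$, and write $R=U^\top A$. The span of the pilot is equivariant under rotations of $\mathbb R^p$. So the law of $RR^\top$ is the same for every $U$, and we may take $U$ to be Haar distributed when studying it.

**Lemma B.5.** *For the likelihood pilot, w.h.p.,*
$$|R^\top v|\ge|v|/\ell\quad\text{for all }v\in V,\qquad|\Pi_WR|^2\le\epsilon_n.\tag{B.5}$$

*Proof.* We begin with the second bound. The pilot is a randomized function of the more informative data used in Section B.2. Let $\Theta$ be the posterior mean of $U\Pi_WU^\top$ given those data. Then $\mathbb E|\Theta|^2=\nu|\Pi_WR_{12}\Pi_W|^2\le\chi$. Since $A$ has at most $\ell^2$ columns,
$$\mathbb E|\Pi_WR|^2=\mathbb E\langle AA^\top,\Theta\rangle\le\ell\sqrt\chi.$$
Lemma B.4 and Markov's inequality give the second bound.

For the first bound, assume $V\ne\{0\}$. We claim that $F(P_{v^\perp})<F(P)$ for each unit vector $v\in V$. Suppose not. Then (A.4) gives $\mathrm{KL}(\mathbb P_P\|\mathbb P_{P_{v^\perp}})=o(n)$, and this persists at every larger noise level.

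Choose a slightly larger level with the same $V$ and a unique maximizer. At that level $F(P_{v^\perp})<F(P)$, by (A.3). Consider the event that $n^{-1}\log\mathcal Z_P$ exceeds the midpoint of these two values. By Lemmas A.1 and A.2, its probability tends to one under $P$ and is exponentially small under $P_{v^\perp}$. This contradicts (A.6) and proves the claim.

The set of $S$ that annihilate some unit vector of $V$ is closed. So by (A.3), the supremum of $F(P_{v^\perp})$ over these vectors is attained. It equals $F(P)-\beta$ for some $\beta>0$.

Since $|I_0|/n\to1$, we write $n$ for $|I_0|$ in the rest of this proof. Choose $Q_j$ on $\mathbb R^r$ whose squared $2$-Wasserstein distance from $P$ is at most $\beta/2$. Coupling the signals gives $\mathrm{KL}(\mathbb P_P\|\mathbb P_{Q_j})\le n\beta/4$. By Lemmas A.1 and A.2, w.h.p.,
$$\log\mathcal Z_{Q_j}(Y)\ge n\{F(P)-\beta/2\}.$$

Fix a unit vector $v\in V$. The matrix $Y^v=Y-Xvv^\top U^\top$ has law $\mathbb P_{P_{v^\perp}}$. The same lemmas give, w.h.p.,
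$$\log\mathcal Z_{Q_j}(Y^v)\le n\{F(P)-3\beta/4\}.$$

A candidate $(U',X')$ with $|(U')^\top Uv|\le2\delta$ has log-weights at $Y$ and $Y^v$ that differ by at most $K\delta n$. The posterior mass of all such candidates is therefore at most $e^{n(K\delta-\beta/4)}$. This tends to zero for a small fixed $\delta$.

A union bound over a $\delta$-net shows that, w.h.p., $|U_j^\top Uv|\ge\delta$ for all unit $v\in V$. For large $n$, the span of $A$ contains that of $U_j$, and $1/\ell\le\delta$. ∎

**Calibration.** Condition on $A$. We have $\mathbb Eq_i=U\Sigma R$. Each column of $q_i$ has a covariance matrix of bounded operator norm, because the one-dimensional marginals of $y_i$ have bounded fourth moments. By the Hoeffding decomposition, every entry of $\hat G_1$ and $\hat G_2$ has variance $O(1/m+p/m^2)$. Hence, w.h.p.,
$$\|\hat G_j-R^\top\Sigma^jR\|\le\epsilon_n,\qquad j=1,2.\tag{B.6}$$
In particular $\|\hat A\|\le K\ell^3$.

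Now assume (B.5). Since $V$ is invariant under $\Sigma$, we may replace $R$ by $\Pi_VR$ in (B.6). The matrix $R^\top\Pi_V\Sigma\Pi_VR$ has rank $\dim V$, and its nonzero eigenvalues are at least $\theta_r\ell^{-2}$. Thus $\hat d=\dim V$.

Put $N=\Pi_VRE$, a map from $\mathbb R^{\hat d}$ to $V$. Then $E^\top\hat G_jE=N^\top\Sigma^jN+O(\epsilon_n)$ for $j=1,2$. The eigenvalues of these matrices lie in $[\ell^{-3}/K,K]$, so $N$ is invertible. It follows that
$$\Pi_VU^\top\hat A=\mathsf O+O(\epsilon_n),\qquad\mathsf O:=N(N^\top\Sigma N)^{-1}(N^\top\Sigma^2N)^{1/2}.$$
Restricting $\Sigma$ to $V$, we have $\mathsf O=\Sigma^{-1}N^{-\top}(N^\top\Sigma^2N)^{1/2}$. Hence $\mathsf O^\top\mathsf O=I$, and $\mathsf O$ is an isometry onto $V$. We conclude that
$$\hat A^\top Ux=\mathsf O^\top x+\xi_1+\xi_2,\qquad|\xi_1|\le\epsilon_n,\qquad|\xi_2|^2\le\epsilon_n,\tag{B.7}$$
where $\xi_2=\hat A^\top U\Pi_Wx$. By Proposition 1(2), $\mathbb E[\xi_2\mid\Pi_Vx]=0$.

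**Deconvolution.** Define $\mathsf D(Q,Q')=\sum_\alpha w_\alpha|m_\alpha(Q)-m_\alpha(Q')|$. Let $Q_0$ be the law of $\hat A^\top Ux$ for a fresh $x\sim P$, given $\hat A$ and $U$.

**Lemma B.6.** *If $\hat d\le\ell^2$ and $\|\hat A\|\le K\ell^3$, then w.h.p. $\mathsf D(\hat P,Q_0)\le\epsilon_n+\zeta e^{\ell^K}$. For the Gaussian kernel and compactly supported laws, $\|\mathcal K_Q-\mathcal K_{Q'}\|_{\rm HS}\le\mathsf D(Q,Q')$ once $\ell^2\ge8/h$.*

*Proof.* The multinomial theorem gives $\sum_{|\alpha|=j}w_\alpha\le(\ell\hat d)^j/\sqrt{j!}$. For every fixed $K$, the choices of $\ell$ and $J$ give
$$\ell^{KJ}=n^{o(1)},\qquad\sum_{j>J}\frac{\ell^{Kj}}{\sqrt{j!}}\le\epsilon_n,\qquad\sum_{j\ge0}\frac{\ell^{Kj}}{\sqrt{j!}}\le e^{\ell^{K'}}=n^{o(1)}.\tag{B.8}$$

All nonconstant monomials in $z_i+\mathrm ig$ have mean zero, so $\hat m_\alpha$ is unbiased for $m_\alpha(Q_0)$. For $|\alpha|=j$, Hölder's inequality and Gaussian moment bounds give $\operatorname{Var}\hat m_\alpha\le(K\ell^6j)^j/m$. The expected objective of Step 3 at $Q_0$ is therefore at most $m^{-1/2}\sum_{j\le J}\ell^{Kj}\le\epsilon_n$.

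Rounding $Q_0$ to the grid changes a moment of degree $j$ by at most $\zeta j\ell^{5j}$. By (B.8), it changes the objective by at most $\zeta e^{\ell^K}$. Degrees above $J$ contribute at most $\epsilon_n$ to $\mathsf D(\hat P,Q_0)$, again by (B.8). The first claim follows from Markov's inequality, the optimality of $\hat P$ and the triangle inequality.

For the second claim, let $\omega\sim N(0,4I/h)$. By (3), the Hilbert–Schmidt distance is the $L^2$ norm in $\omega$ of $\int e^{\mathrm i\langle\omega,x\rangle}(Q-Q')(dx)$. Expand the exponential and use $\|\omega^\alpha\|_{L^2}\le(8/h)^{|\alpha|/2}\sqrt{\alpha!}$. ∎

*Proof of Theorem 2.* Identify $\mathbb R^{\hat d}$ with $V$ through $\mathsf O$. Expand each monomial of (B.7) to first order around $\mathsf O^\top x$. The term linear in $\xi_2$ has mean zero. Hence
$$|m_\alpha(Q_0)-m_\alpha(P_V)|\le K^{|\alpha|}\epsilon_n.$$
By (B.8) and Lemma B.6, $\mathsf D(\hat P,P_V)\le\epsilon_n$ w.h.p. Together with Weyl's inequality, this proves part 2.

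In particular, every moment of $\hat P$ converges in probability to that of $P_V$. Since $P_V$ has compact support, weak convergence follows. Then (3) gives the rest of part 1. ∎

### B.4. The Exact Threshold: Proof of Corollary 1

Every $\sigma<\sigma_*$ is regular with $V=\mathbb R^r$, so part 1 follows from Theorem 2.

For part 3, congruent signal laws give the same law of the data. So Theorem 1 gives the contiguity. If the projections are not congruent, then either their dimensions differ or their orbits under the orthogonal group are disjoint compact sets. In either case the estimator of Theorem 2 gives a test with vanishing errors.

For part 2, adding noise preserves contiguity. We may therefore assume that $\sigma>\sigma_*$ is regular. Let $T=\Pi_V+\frac12\Pi_W$, and let $P'$ be the law of $Tx$. Its function (4), denoted $\Phi'_\sigma$, has first term $\psi(TST/\sigma^2)$.

The matrix $TST$ has the same eigenvalues as $S^{1/2}T^2S^{1/2}$, which is at most $S$. The function $s+\log(1-s)$ is strictly decreasing. Hence $\Phi'_\sigma(S)\le\Phi_\sigma(TST)$, with equality only if $S\Pi_W=0$. On such matrices the two functions agree. They therefore have the same maximizers, at $\sigma$ and at nearby levels. So $\sigma$ is regular for $P'$, with the same resolved projection, and part 3 gives contiguity.

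Finally, $\sum_j\gamma_j(P)^2=\mathbb E\exp(-2|x-x'|^2/h)$ for independent $x,x'\sim P$. This quantity is strictly larger for $P'$, so the spectra differ. ∎

### B.5. The Spectral Pilot: Proof of Theorems 3 and 4

Take $\sigma=1$. We use the following case of the results of [3]. Add a deterministic matrix of fixed rank to an $n\times p$ matrix with i.i.d. $N(0,1/n)$ entries. Suppose its squared singular values are $\theta_1>\theta_2\ge\cdots$, with $\theta_1>\sqrt c$. Then the top singular value of the sum is asymptotically separated from the others, by a gap depending only on $\theta_1,\theta_2,c$. The top right singular vector has limiting squared overlap
$$\varrho^2=\frac{1-c/\theta_1^2}{1+c/\theta_1}>0$$
with the first signal direction, and vanishing overlap with the other signal directions.

Put $a=U^\top\hat u$. Condition on the signal and apply the law of large numbers. With a suitable sign of $\hat u$, we get
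$$\langle a,e_1\rangle\to\varrho,\qquad\langle a,e_i\rangle\to0\quad\text{for each fixed }i\ge2,$$
in probability. This also holds in the setting of Theorem 4. Indeed, truncating the signal at a fixed rank $r'$ changes $Y/\sqrt n$ by at most $(\sum_{i>r'}\theta_i)^{1/2}+o_{\mathbb P}(1)$ in operator norm. The gap does not depend on $r'$, so we may let $r'\to\infty$. Since $|a|\le1$, in both settings $|\Sigma^{1/2}(a-\varrho e_1)|\to0$ in probability.

Condition on $\hat u$ and fix $j$. The identity $\mathbb E\,\mathrm{He}_j(t+g)=t^j$ and Gaussian integration by parts give
$$\mathbb Eb_j=U\,\mathbb E[x\langle a,x\rangle^j]+j\,\mathbb E[\langle a,x\rangle^{j-1}]\,\hat u.$$
The covariance of $b_j$ has operator norm $O(1/m)$. Let $b_j'$ be $b_j$ minus the displayed multiple of $\hat u$. It lies in the span of $A$, and
$$|b_j'|^2=O_{\mathbb P}(p/m)=O_{\mathbb P}(\ell),\qquad|\Sigma^{1/2}(U^\top b_j'-\varrho^jv_j)|=o_{\mathbb P}(1).$$
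Hence, for each fixed $v$ in the linear span of the $v_j$, there is a random vector $\beta$ with
$$|\beta|=O_{\mathbb P}(\sqrt\ell),\qquad|\Sigma^{1/2}(R\beta-v)|=o_{\mathbb P}(1).\tag{B.9}$$

*Proof of Theorem 3.* Proposition 1(3) gives $e_1\in V$. Proposition 1(2) then gives $v_j\in V$ for all $j$, so $V=\mathbb R^r$.

Applying (B.9) to a basis gives a right inverse of $R$ with norm $O_{\mathbb P}(\sqrt\ell)$. This proves (B.5), and the rest of Section B.3 applies unchanged.

The linear program has size $n^{O(r)}$. It involves $n^{o(1)}$ Hermite averages, which are computed by the usual recursion. ∎

*Proof of Theorem 4.* The proofs of (B.6) and Lemma B.6 do not use a bound on $r$. Put $N=RE$. By (B.6) and the Hölder continuity of the matrix square root, $\hat A^\top Ux$ is uniformly within $o_{\mathbb P}(1)$ of
$$(N^\top\Sigma^2N)^{1/2}(N^\top\Sigma N)^{-1}N^\top x.$$
The law of this vector is congruent to that of $\tilde x=\Sigma N(N^\top\Sigma N)^{-1}N^\top x$. The latter is the linear regression of $x$ on $N^\top x$. In what follows, expectations are over a fresh $x$.

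Take $v$ and $\beta$ as in (B.9). By (B.6), the component of $\beta$ orthogonal to the columns of $E$ contributes to $\beta^\top R^\top x$ a term of variance at most $2\ell^{-3}|\beta|^2=o_{\mathbb P}(1)$. So $\langle v,x\rangle$ is approximated in $L^2$ by a linear function of $N^\top x$. Therefore $\mathbb E\langle v,x-\tilde x\rangle^2\to0$ in probability.

This residual variance is always at most $\langle v,\Sigma v\rangle$. The convergence thus extends to every $v$ by density. Summing over the basis $(e_i)$ and using $\sum_i\theta_i<\infty$, we get $\mathbb E|x-\tilde x|^2\to0$ in probability.

By (3), $\|\mathcal K_{\delta_x}-\mathcal K_{\delta_{x'}}\|_{\rm HS}\le2|x-x'|/\sqrt h$. Hence the eigenvalues for $Q_0$ converge uniformly to those for $P$. Lemma B.6 transfers this to $\hat P$, because $n^{-1/\ell}e^{\ell^K}\to0$.

Finally, $\hat d\le\ell+1$. So the grid has at most $n^{1+o(1)}$ points, and there are $n^{o(1)}$ moments. The running time is polynomial. ∎

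### B.6. Genericity: Proof of Proposition 2

When Assumption 2 holds, finitely many $v_j$ already span $\mathbb R^r$. These vectors and the simple top eigenpair depend continuously on the embedding. This proves openness.

For density, center the embedding $x$ and stretch it slightly along $e_1$, so that $\theta_1>\theta_2$. The function $\xi=\langle x,e_1\rangle$ is continuous and nonconstant on a connected manifold. Its law therefore has infinite support, and it has orthonormal polynomials $\pi_1,\pi_2,\dots$ of every degree.

For small $t$, the map $x_t=x+t\sum_{j=2}^r\pi_j(\xi)e_j$ is a centered embedding. Its first coordinate is still $\xi$, which is uncorrelated with the other coordinates. So $e_1$ remains the simple top eigenvector.

The matrix $(\mathbb E[\langle x_t,e_i\rangle\pi_j(\xi)])_{2\le i,j\le r}$ is a fixed matrix plus $tI$. It is invertible for all small $t\ne0$. Together with $\mathbb E[x_t\xi]=\theta_1e_1$, this gives Assumption 2. ∎

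## Appendix C. Some Further Discussions

The results assume centered signals, white Gaussian noise of known variance and $p\asymp n$. The theory in [5] also covers sub-Gaussian noise and other polynomial growth rates of $p$, at much higher signal strength. Exact thresholds in that generality are not addressed here.

Theorems 1 and 2 exclude the non-regular noise levels, and they keep $r$ fixed. We do not know whether all of $P_V$ can be learned efficiently outside the setting of Theorem 3. The computational gaps predicted in [14] suggest that it sometimes cannot. Finally, the tuning sequences in Algorithm 1 were chosen for the asymptotic analysis, and we make no claim about finite-sample performance.

## References

1. Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
2. Bardone, L. and Goldt, S. (2024). Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. *Proc. ICML*.
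3. Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.
4. Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* 5. arXiv:2104.05360.
5. Ding, X. and Ma, R. (2023). Learning low-dimensional nonlinear structures from high-dimensional noisy data: an integral operator approach. *Ann. Statist.* 51. arXiv:2203.00126.
6. Ding, X. and Wu, H.-T. (2023). Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud. *IEEE Trans. Inform. Theory* 69.
7. Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2020). Optimal estimation of high-dimensional location Gaussian mixtures. arXiv:2002.05818.
8. El Alaoui, A. and Jordan, M. I. (2018). Detection limits in the high-dimensional spiked rectangular model. *Proc. COLT*. arXiv:1802.07309.
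9. El Alaoui, A., Krzakala, F. and Jordan, M. I. (2020). Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48.
10. El Karoui, N. (2010). On information plus noise kernel random matrices. *Ann. Statist.* 38.
11. Hu, Y., Ding, X. and Kang, J. (2026). Adaptive sparsity-aware projection-assisted spectral embedding for high-dimensional noisy data with nonlinear structures. arXiv:2611.21525.
12. Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
13. Landa, B. and Cheng, X. (2023). Robust inference of manifold density and geometry by doubly stochastic scaling. *SIAM J. Math. Data Sci.* 5.
14. Lesieur, T., Krzakala, F. and Zdeborová, L. (2017). Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. arXiv:1701.00858.
15. Mendes, V. C., Bardone, L., Koller, C., Medina Moreira, J., Erba, V., Troiani, E. and Zdeborová, L. (2026). A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.
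16. Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
17. Mossel, E., Sly, A. and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
18. Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.
19. Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.
20. Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. arXiv:2005.11273.
21. Rosasco, L., Belkin, M. and De Vito, E. (2010). On learning with integral operators. *J. Mach. Learn. Res.* 11.
22. Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer.
23. Tarpey, T. and Flury, B. (1996). Self-consistency: a fundamental concept in statistics. *Statist. Sci.* 11.
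24. Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
25. Zhong, X., Su, C. and Fan, Z. (2022). Empirical Bayes PCA in high dimensions. *J. R. Stat. Soc. Ser. B* 84. arXiv:2012.11676.
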